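# A PAC-Bayesian Domain Adaptation Bound Beyond the Source Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Germain et al. bound the target risk of a Gibbs classifier by the voters' target disagreement and their source joint error. The latter is weighted by a divergence that is infinite once the target leaves the source support. We prove a bound in the same two quantities, with a divergence that is never larger and can equal 1 for disjoint supports. The original theorem is a special case. For every pair of input distributions, the new divergence characterizes the linear and power-law transfer guarantees that any learner can offer against Lipschitz votes, up to constant factors in the coefficients and the Lipschitz scale. The associated PAC-Bayesian algorithm is minimax optimal up to universal constants.

## 1 Introduction

A classifier is often used on data unlike those it was trained on. *Domain adaptation* (DA) asks what can be guaranteed on such a target domain from labeled source examples and unlabeled target examples. Classical answers compare the domains through a discrepancy [4], a density ratio [5], or a transport cost [6].

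For majority votes, Germain et al. [1] gave a bound with two terms: the voters' disagreement on the target, and their joint error on the source, weighted by a moment of the density ratio. It requires the source to cover the target. Later versions [2, 3] charge the uncovered region its worst possible error, which learning cannot reduce. Label propagation analyses [7, 8] do reach that region, but they assume a partition of the data into expanding subpopulations.

In this paper, we remove the coverage requirement and keep the two-term form. Target examples may travel towards the source in short steps through the target itself. The disagreement pays for the journey, and a density ratio is paid only on arrival (Theorem 2). A dual formula (Theorem 3) shows that the resulting divergence is controlled by Rényi divergences, by ball-mass ratios and by expansion. We then prove converses for individual pairs of domains (Theorem 7) and for finite samples (Theorem 8).

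## 2 The Domain Adaptation Setting and the Previous Analyses

**Notations.** Let $\mathbf X\subseteq\mathbb R^d$ be closed and let $Z=\mathbf X\times\{-1,1\}$. The source $\mathcal S$ and the target $\mathcal T$ are distributions on $Z$, with marginals $\mathcal S_{\mathbf X}$ and $\mathcal T_{\mathbf X}$. The learner receives $m_s$ examples from $\mathcal S$ and $m_t$ inputs from $\mathcal T_{\mathbf X}$, all independent.

Let $\mathcal H$ be a set of voters with prior $\pi$. For a posterior $\rho$, put
$$p_\rho(\mathbf x)=\Pr_{h\sim\rho}[h(\mathbf x)=1],\qquad \ell_\rho(\mathbf x,y)=\Pr_{h\sim\rho}[h(\mathbf x)\ne y].$$
On a domain $\mathcal D$, the Gibbs risk, the expected disagreement and the expected joint error [9] are
$$\mathbf R_{\mathcal D}(G_\rho)=\mathbf E_{\mathcal D}\,\ell_\rho,\qquad \mathbf d_{\mathcal D}(\rho)=2\,\mathbf E_{\mathcal D}\,\ell_\rho(1-\ell_\rho),\qquad \mathbf e_{\mathcal D}(\rho)=\mathbf E_{\mathcal D}\,\ell_\rho^2 .$$
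The disagreement does not depend on labels. Hats denote empirical versions. Throughout, $q\in(1,\infty]$ and $s=1-1/q$.

Two examples are *$r$-close* if they have the same label and their inputs are within distance $r$. The set $A^r$ consists of the examples that are $r$-close to some element of $A$. We write $W_\infty(\mathcal D,\mathcal D')\le r$ if some coupling of $\mathcal D$ and $\mathcal D'$ is almost surely $r$-close. The *oscillation* of a vote is
$$\omega_\rho(r)=\sup_{\|\mathbf x-\mathbf x'\|\le r}|p_\rho(\mathbf x)-p_\rho(\mathbf x')| .$$
Every posterior has $\omega_\rho(0)=0$.

**The Previous PAC-Bayesian Bound.** Let $\beta_q(\mathcal T\|\mathcal S)$ be the $L^q(\mathcal S)$ norm of $d\mathcal T/d\mathcal S$, and let it be infinite if this density does not exist.

**Theorem 1** (Germain et al. [1, Th. 3])**.** *For every $\rho$ on $\mathcal H$,*
$$\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\,\mathbf d_{\mathcal T}(\rho)+\beta_q(\mathcal T\|\mathcal S)\,\mathbf e_{\mathcal S}(\rho)^{s}.$$

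In [2, 3], $\beta_q$ is computed on the source support and a constant $\eta_{\mathcal T\setminus\mathcal S}$ is added. It is the uncovered target mass times the worst risk of a voter on that mass.

Target data play a limited role in Theorem 1. The majority vote errs only where $\ell_\rho\ge\frac12$, so by the Hölder and Markov inequalities its target risk is at most $\beta_q\,[4\mathbf e_{\mathcal S}(\rho)]^s$, with no disagreement term.

**Label Propagation.** Building on Wei et al. [7], Cai et al. [8] make an assumption that reads as follows for Euclidean neighborhoods.

> **(E)** The supports split into finitely many single-label parts $Z_i$ with $\mathcal T(Z_i)\le\Gamma\,\mathcal S(Z_i)$. Let $\mathcal S_i,\mathcal T_i$ be the conditional distributions and $U_i=\frac12(\mathcal S_i+\mathcal T_i)$. For some $\xi\in(0,1]$, we have $U_i(A^r)\ge(1+\xi)U_i(A)$ whenever $U_i(A)\le\frac12$.

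For a classifier $h$ on $\mathbb R^d$, call a point *unstable* if $h$ is not constant on the ball of radius $r/2$ around it. Let $\mu_{\mathcal D}$ be the mass of unstable points. The method of [8] imposes $\frac12(\mu_{\mathcal S}+\mu_{\mathcal T})\le\mu$, a constraint that the true labeling is assumed to satisfy. With exact source labels, its target risk is at most [8, Th. 2.1]
$$8(2+\xi)\,\Gamma\mu/\xi. \tag{1}$$
That work also treats several classes and noisy teachers, which we do not.

## 3 A New Domain Adaptation Bound and Algorithm

Let $r,\kappa\ge0$. We call a distribution $\mathcal T'$ an *$(r,\kappa)$-relocation* of $\mathcal T$ if
$$W_\infty\Big(\mathcal T,\ \frac{\kappa\,\mathcal T+\mathcal T'}{1+\kappa}\Big)\le r. \tag{2}$$
Our divergence is
$$\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)=\inf\big\{b:\ \text{some relocation has }\mathcal T'(A)\le b\,\mathcal S(A)^s\text{ for all Borel }A\big\}.$$
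It does not depend on the posterior. Since $\mathcal T$ is a relocation of itself, Hölder's inequality gives
$$1\le\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)\le\beta_q(\mathcal T\|\mathcal S).$$

For $\kappa=0$, this is a weak-type form of the shifted Rényi divergence of Feldman et al. [10]. Shifts in $W_\infty$ were used for DA by Kumar et al. [11]. The new ingredient is that $\mathcal T$ appears on both sides of (2), which allows moves much longer than $r$.

To see this, send each target example along a random finite path of $r$-close steps, and let $\mathcal T'$ be the law of the endpoint. Let $I(A)$ be the expected number of intermediate visits to $A$. Then
$$I\le\kappa\,\mathcal T\quad\Longrightarrow\quad\mathcal T'\text{ is an }(r,\kappa)\text{-relocation}. \tag{3}$$
Indeed, summing over the steps couples $\mathcal T+I$ with $I+\mathcal T'$, and leaving the mass $\kappa\mathcal T-I$ in place gives (2). Thus $\kappa$ measures congestion, as in flow arguments for Markov chains [12].

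**Theorem 2.** *For any domains and any voter set, let $r,\kappa\ge0$ and $\omega\in[0,1)$. Put $c=2$ if $\omega\ge\frac12$, and $c=\frac94$ otherwise. If the divergence is finite, every $\rho$ with $\omega_\rho(r)\le\omega$ satisfies*
$$\mathbf R_{\mathcal T}(G_\rho)\le\frac{1+\omega+c\kappa}{2(1-\omega)}\,\mathbf d_{\mathcal T}(\rho)+\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)\left[\frac{\mathbf e_{\mathcal S}(\rho)}{(1-\omega)^2}\right]^{s}. \tag{4}$$
*In all cases, the inequality holds with its last term replaced by $\mathbf e_{\mathcal T'}(\rho)/(1-\omega)^2$, for any relocation $\mathcal T'$.*

*Proof.* For $u\in[0,1]$, define
$$v(u)=u(1-u),\qquad f(u)=\min\Big\{1,\frac{u^2}{(1-\omega)^2}\Big\},\qquad g(u)=\frac{(u-\omega)_+^2}{(1-\omega)^2}.$$
We first show that
$$u-g(u)\le\frac{1+\omega}{1-\omega}\,v(u),\qquad f(u)-g(u)\le\frac{c}{1-\omega}\,v(u). \tag{5}$$
For $u\le\omega$, the first inequality follows from $1-u\ge1-\omega$. For $u\ge\omega$, it follows from the identity
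$$(1-\omega)^2u+\omega^2(1-u)^2=(1-\omega^2)\,v(u)+(u-\omega)^2 .$$

The second inequality is trivial if $\omega=0$ or $u\in\{0,1\}$. Otherwise, we must bound $\varphi=(1-\omega)^2(f-g)/v$ by $c(1-\omega)$. On $(0,1-\omega]$, this continuous function equals $u/(1-u)$ for $u\le\omega$ and $\omega(2-\omega/u)/(1-u)$ for $u\ge\omega$. It is increasing there, so we may assume $u\ge1-\omega$. If also $u\ge\omega$, then $\varphi(u)=1+(1-2\omega)/u$. Three cases remain.

- If $\omega<\frac12$, then $\varphi(u)\le\frac{2-3\omega}{1-\omega}\le\frac94(1-\omega)$. The last step is $(1-3\omega)^2\ge0$.
- If $\omega\ge\frac12$ and $u\ge\omega$, then $\varphi(u)\le2(1-\omega)$.
- If $\omega\ge\frac12$ and $u\le\omega$, then $\varphi(u)=(1-\omega)^2/v(u)\le(1-\omega)/\omega\le2(1-\omega)$.

This proves (5).

Write $\ell=\ell_\rho$. If $z$ and $z'$ are $r$-close, then $\ell(z')\ge\ell(z)-\omega$, so $g(\ell(z))\le f(\ell(z'))$. Integrating over the coupling in (2) gives
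$$(1+\kappa)\,\mathbf E_{\mathcal T}\,g(\ell)\le\kappa\,\mathbf E_{\mathcal T}f(\ell)+\mathbf E_{\mathcal T'}f(\ell). \tag{6}$$
Therefore
$$\mathbf E_{\mathcal T}\,\ell\le\mathbf E_{\mathcal T}[\ell-g(\ell)]+\kappa\,\mathbf E_{\mathcal T}[f(\ell)-g(\ell)]+\mathbf E_{\mathcal T'}f(\ell).$$
By (5), the first two terms sum to at most the first term of (4). The third is at most $\mathbf e_{\mathcal T'}(\rho)/(1-\omega)^2$. If $\mathcal T'(A)\le b\,\mathcal S(A)^s$ for all $A$, Jensen's inequality also gives
$$\mathbf E_{\mathcal T'}f(\ell)\le b\int_0^1\mathcal S\big(f(\ell)>t\big)^s\,dt\le b\,\big[\mathbf E_{\mathcal S}f(\ell)\big]^s\le b\left[\frac{\mathbf e_{\mathcal S}(\rho)}{(1-\omega)^2}\right]^s .$$
Take the infimum over $b$. □

The choice $r=\kappa=\omega=0$ yields Theorem 1 for every posterior. The bound of [2, 3] is also included, since their estimate of $\mathbf e_{\mathcal T}(\rho)$ can be applied to any relocation. As (4) holds for all parameters at once, they can be optimized for each $\rho$. For $\omega=\frac12$, it reads
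$$\boxed{\ \mathbf R_{\mathcal T}(G_\rho)\le\big(\tfrac32+2\kappa\big)\,\mathbf d_{\mathcal T}(\rho)+\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)\,\big[4\,\mathbf e_{\mathcal S}(\rho)\big]^{s}.\ } \tag{7}$$

**A Dual Formula.** The divergence is large exactly when some heavy target region has a light boundary and little source mass nearby. The next result is a variant of Strassen's coupling theorem [13]. Cuts are a classical tool in semi-supervised learning [14], and passing between set inequalities and functional inequalities goes back to Maz'ya [15].

**Theorem 3.** *For $b<\infty$, we have $\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)\le b$ if and only if every closed $A\subseteq Z$ satisfies*
$$\mathcal T(A)\le\kappa\,\mathcal T(A^r\setminus A)+b\,\mathcal S(A^r)^s. \tag{8}$$

*Proof.* Any relocation satisfies $(1+\kappa)\mathcal T(A)\le\kappa\mathcal T(A^r)+\mathcal T'(A^r)$. This proves that (8) is necessary.

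Conversely, assume (8). Taking $A=Z$ gives $b\ge1$. So $\psi(t)=\min\{1,bt^s\}$ is continuous and concave, with $\psi(0)=0$ and $\psi(1)=1$. As $\mathcal T(A)\le1$, (8) gives
$$(1+\kappa)\mathcal T(A)\le\kappa\mathcal T(A^r)+\psi(\mathcal S(A^r)). \tag{9}$$

Consider two nonempty convex sets of distributions,
$$\mathcal N=\{\nu:W_\infty(\mathcal T,\nu)\le r\},\qquad\mathcal C=\{\nu:\nu(A)\le\psi(\mathcal S(A))\text{ for all Borel }A\}.$$
Both are tight. The set $\mathcal N$ is weakly closed because $r$-closeness is a closed relation. The constraints of $\mathcal C$ pass to weak limits on open sets, and then to Borel sets by outer regularity. Hence both sets are weakly compact.

We must show that $(1+\kappa)\mathcal N$ meets $\kappa\mathcal T+\mathcal C$. If it does not, the Hahn–Banach theorem gives a bounded continuous $\phi$ with
$$(1+\kappa)\min_{\nu\in\mathcal N}\mathbf E_\nu\phi>\kappa\,\mathbf E_{\mathcal T}\phi+\max_{\nu\in\mathcal C}\mathbf E_\nu\phi. \tag{10}$$
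After adding a constant, we may assume $\phi\ge0$.

Let $\phi_r(z)$ be the minimum of $\phi$ on the compact set $\{z\}^r$. Every closed $A\subseteq\{\phi_r>t\}$ has $A^r\subseteq\{\phi>t\}$. Applying (9), using inner regularity and integrating over $t$, we get
$$(1+\kappa)\,\mathbf E_{\mathcal T}\phi_r\le\kappa\,\mathbf E_{\mathcal T}\phi+\int_0^\infty\psi\big(\mathcal S(\phi>t)\big)\,dt. \tag{11}$$
A measurable choice of minimizers maps $\mathcal T$ to some $\nu\in\mathcal N$ with $\mathbf E_\nu\phi=\mathbf E_{\mathcal T}\phi_r$.

Next, couple $z\sim\mathcal S$ with a uniform $V\in(0,1)$ so that $\phi(z)$ is a nonincreasing function of $V$. Define the distribution $\nu'(A)=\mathbf E[\psi'(V)\mathbf 1_A(z)]$. Since $\psi'$ is nonincreasing, $\nu'(A)\le\psi(\mathcal S(A))$, with equality on the sets $\{\phi>t\}$. So $\nu'\in\mathcal C$, and $\mathbf E_{\nu'}\phi$ is the integral in (11). This contradicts (10). □

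For a given continuous $\ell=\ell_\rho$, condition (8) is needed only on the sets $\{\ell\ge t\}$. Indeed, it gives
$$(1+\kappa)\mathcal T(\ell\ge t)\le\kappa\mathcal T(\ell\ge t-\omega)+b\,\mathcal S(\ell\ge t-\omega)^s .$$
Averaging over $t\in[\omega,1]$ with distribution function $g$ yields (6) with last term $b[\mathbf E_{\mathcal S}f(\ell)]^s$. For a restricted family of votes, the constant may therefore be smaller still.

**Comparison with Earlier Work.** The first quantity below is the similarity measure of Pathak et al. [16], taken here on labeled examples.

**Proposition 4.** *We have $\beta_\infty^{r,0}(\mathcal T\|\mathcal S)\le\mathbf E_{z\sim\mathcal T}[1/\mathcal S(\{z\}^r)]$. Under (E), we have $\beta_\infty^{r,2/\xi}(\mathcal T\|\mathcal S)\le2\Gamma/\xi$.*

*Proof.* The first claim follows from Theorem 3, since $\mathcal S(\{z\}^r)\le\mathcal S(A^r)$ for $z\in A$. For the second, put $D=A^r\setminus A$ and consider a part of positive target mass.

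- If $U_i(A)\le\frac12$, then $\mathcal T_i(A)\le2U_i(A)\le2U_i(D)/\xi$.
- If $\mathcal S_i(A^r)\ge\frac12$, then $\mathcal T_i(A)\le2\mathcal S_i(A^r)$.
- Otherwise, $B=Z\setminus A^r$ has $\frac14\le U_i(B)\le\frac12$ and $B^r\setminus B\subseteq D$. Hence $\mathcal T_i(A)\le1\le4U_i(D)/\xi$.

In each case, $\mathcal T_i(A)\le\frac2\xi[\mathcal T_i(D)+\mathcal S_i(A^r)]$. Multiply by $\mathcal T(Z_i)$ and sum over $i$. □

We can also compare with (1) in its own terms. Let $F$ be the set of examples that $h$ misclassifies on their whole ball of radius $r/2$. Every example of $F^r\setminus F$ is unstable. Applying (8) to closed subsets of $F$ gives
$$\mathbf R_{\mathcal T}(h)\le(1+\kappa)\,\mu_{\mathcal T}+\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)\,[\mathbf R_{\mathcal S}(h)+\mu_{\mathcal S}]^s .$$
Under (E) and with $\mathbf R_{\mathcal S}(h)=0$, the target risk is thus at most $(1+2/\xi)\mu_{\mathcal T}+(2\Gamma/\xi)\mu_{\mathcal S}$. This is at most a quarter of (1), and $\Gamma$ no longer multiplies the target term. The gain can be unbounded.

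*Example 1 (disjoint supports).* Take positive examples on the line, with $k\ge2$ and $b\ge1$. Let $\mathcal T$ be uniform on $\{r,2r,\dots,kr\}$. Let $\mathcal S$ put mass $1/b$ at $0$ and the rest at $-2r$. Walking every example to $0$ and using (3) gives $\beta_\infty^{r,k-1}\le b$. So whenever $\omega_\rho(r)\le\frac12$,
$$\mathbf R_{\mathcal T}(G_\rho)\le2k\,\mathbf d_{\mathcal T}(\rho)+4b\,\mathbf e_{\mathcal S}(\rho).$$
Here the bounds of [1, 2, 3] are uninformative, and the measures of [10, 16] are infinite at radius $r$. Under (E), the isolated point $-2r$ cannot share a part with target points, so $\Gamma\ge b$. The set $\{2r,\dots,kr\}$ forces $1/\xi\ge k-1$. The coefficient in (1) is therefore at least of order $kb$, while ours sum to $O(k+b)$.

*Example 2 (Gaussian shift).* Suppose the class proportions agree, each class is Gaussian with identity covariance, and each mean moves by $\Delta>0$. Then $\beta_\infty=\infty$. With $\Phi$ the standard normal distribution function, we have in every dimension
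$$\beta_\infty^{r,\kappa}(\mathcal T\|\mathcal S)=\sup_{t\in\mathbb R}\frac{(1+\kappa)\Phi(t-r)-\kappa\Phi(t)}{\Phi(t-\Delta)} .$$
Indeed, for $q=\infty$, (8) can be checked class by class. Within a class, suppose $\mathcal T(A^r)=\Phi(t)$. Gaussian isoperimetry [17] gives $\mathcal T(A)\le\Phi(t-r)$, and the Neyman–Pearson lemma gives $\mathcal S(A^r)\ge\Phi(t-\Delta)$. One halfspace attains both. The supremum is finite for all $r,\kappa>0$, because the numerator is negative for all sufficiently negative $t$.

**A Divergence Without Labels.** Like $\beta_q$, our divergence involves target labels. Its definition and Theorem 3 apply equally to distributions on $\mathbf X$, and we can use the marginals instead at a cost that does not depend on $\rho$. Let $M(\rho)$ be the right side of (7) with $\beta_q^{r,\kappa}(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})$ as the divergence, assumed finite.

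**Corollary 5.** *If $\omega_\rho(r)\le\frac12$ and $\omega_{\rho^*}(r)\le\frac12$, then*
$$\mathbf R_{\mathcal T}(G_\rho)\le M(\rho)+M(\rho^*)+\mathbf R_{\mathcal T}(G_{\rho^*}).$$
*In particular, if $M(\rho)\le M(\rho^*)$, then*
$$\mathbf R_{\mathcal T}(G_\rho)\le(7+8\kappa)\,\mathbf R_{\mathcal T}(G_{\rho^*})+8\,\beta_q^{r,\kappa}(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})\,\mathbf R_{\mathcal S}(G_{\rho^*})^s. \tag{12}$$

*Proof.* With $\ell=\ell_\rho$ and $\ell_*=\ell_{\rho^*}$, let
$$\ell_\circ=\max\{\min(\ell,1-\ell_*),\ \min(1-\ell,\ell_*)\}.$$
This function does not depend on the label, and its oscillation is at most $\frac12$. So the proof of Theorem 2 applies to it on the marginals. Pointwise,
$$\ell\le\ell_\circ+\ell_*,\qquad v(\ell_\circ)\le v(\ell)+v(\ell_*),\qquad\ell_\circ^2\le\ell^2+\ell_*^2 .$$
Subadditivity of $t\mapsto t^s$ gives the first claim. The second follows from $\mathbf d\le2\mathbf R$ and $\mathbf e\le\mathbf R$. □

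**PAC-Bayesian Generalization Bounds.** Theorem 4 of [1], proved in [2] following Catoni [18], states the following. For fixed $\lambda>0$, each of these inequalities holds with probability at least $1-\delta$, simultaneously for all $\rho$:
$$\begin{aligned}\mathbf d_{\mathcal T}(\rho)&\le\frac1{1-e^{-\lambda}}\Big[\lambda\,\widehat{\mathbf d}(\rho)+\frac{2\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta}{m_t}\Big],\\ \mathbf e_{\mathcal S}(\rho)&\le\frac1{1-e^{-\lambda}}\Big[\lambda\,\widehat{\mathbf e}(\rho)+\frac{2\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta}{m_s}\Big].\end{aligned} \tag{13}$$
Since (4) is deterministic, a union bound gives the next statement.

**Corollary 6.** *With probability at least $1-2\delta$, inequality (4) holds with $\mathbf d_{\mathcal T}$ and $\mathbf e_{\mathcal S}$ replaced by the right sides of (13), simultaneously for all admissible $\rho,q,r,\kappa,\omega$.*

**The Algorithm.** Consider linear voters on unit-norm inputs, with posterior $\mathcal N(\mathbf w,I)$. Then $p_\rho(\mathbf x)=\Phi(\mathbf w\cdot\mathbf x)$, so $\omega_\rho(r)\le0.4\,r\|\mathbf w\|$ and (7) applies when $\|\mathbf w\|\le5/(4r)$. For $q=\infty$ and the standard Gaussian prior, its empirical form is, up to an additive constant, a positive combination of $\widehat{\mathbf d}$, $\widehat{\mathbf e}$ and $\|\mathbf w\|^2$. This is the DALC objective of [1], which thus gains a guarantee outside the source support.

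For general voters, fix $r$ and $K$, and let
$$\mathcal P=\{\rho:\ \mathrm{KL}(\rho\|\pi)\le K,\ \omega_\rho(r)\le\tfrac12\}.$$
Let $\hat\rho$ minimize $\widehat{\mathbf d}+\widehat{\mathbf e}$ over $\mathcal P$, to within $1/\max(m_s,m_t)$. This rule needs no knowledge of $q$, $\kappa$ or the divergence. Our claims about it are statistical, and we do not claim that the minimization is efficient.

## 4 Optimality of the New Analysis

Every measurable $p:\mathbf X\to[0,1]$ is a vote: draw $t$ uniformly in $[0,1]$ and predict $1$ where $p>t$. In the next two paragraphs, votes range over all such functions.

**The Constants.** Take positive examples on $\mathbf X=\{0,r,2r\}$, with $\mathcal T=(\kappa\delta_0+\delta_r)/(1+\kappa)$ and $\mathcal S=\delta_{2r}$. By (3), the divergence is 1. Let $0<\omega<1$, and let $\ell_\rho$ take the values $1$, $1-t$, $1-t-\omega$ for small $t\ge0$. A bound $\mathbf R_{\mathcal T}\le a\,\mathbf d_{\mathcal T}+b\,\mathbf e_{\mathcal S}$ then requires
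$$1-\frac t{1+\kappa}\le\frac{2a\,t(1-t)}{1+\kappa}+b\,(1-t-\omega)^2 .$$
At $t=0$, this forces $b\ge(1-\omega)^{-2}$. For that value of $b$, letting $t\to0$ forces $a\ge\frac{1+\omega+2\kappa}{2(1-\omega)}$. So for $q=\infty$, neither coefficient of (4) can be lowered without raising the other when $\omega\ge\frac12$ or $\kappa=0$. In the remaining cases, the possible gain is at most a factor $\frac98$ in the first coefficient.

**The Divergence.** The next theorem concerns individual pairs of domains.

**Theorem 7.** *Let $r>0$ and $a,b\ge0$.*

*(i) Suppose there are closed sets $X_1,X_{-1}$ at distance at least $r$ such that $\mathbf x\in X_y$ almost surely in both domains. If $\mathbf R_{\mathcal T}(G_\rho)\le a\,\mathbf d_{\mathcal T}(\rho)+b\,\mathbf e_{\mathcal S}(\rho)^s$ for all $(1/r)$-Lipschitz votes, then $\beta_q^{r,a/2}(\mathcal T\|\mathcal S)\le b$.*

*(ii) Fix arbitrary marginals. Suppose that a learner, given $\mathcal S$ and $\mathcal T_{\mathbf X}$ exactly, has expected target risk at most*
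$$a\,\mathbf R_{\mathcal T}(G_{\rho^*})+b\,\mathbf R_{\mathcal S}(G_{\rho^*})^s$$
*for all domains with these marginals and all $(1/r)$-Lipschitz votes $\rho^*$. Then $\beta_q^{r,a}(\mathcal T_{\mathbf X}\|\mathcal S_{\mathbf X})\le b$.*

*Proof.* (i) For closed $A\subseteq Z$, let $A_y=\{\mathbf x:(\mathbf x,y)\in A\}$. On $X_y$, prescribe
$$\ell_\rho(\mathbf x,y)=\big(1-\operatorname{dist}(\mathbf x,A_y)/r\big)_+ .$$
Because the classes are $r$ apart, the resulting $p_\rho$ is $(1/r)$-Lipschitz on $X_1\cup X_{-1}$. It extends to $\mathbf X$ with the same constant and with values in $[0,1]$. This vote has
$$\mathbf R_{\mathcal T}(G_\rho)\ge\mathcal T(A),\qquad\mathbf d_{\mathcal T}(\rho)\le\tfrac12\mathcal T(A^r\setminus A),\qquad\mathbf e_{\mathcal S}(\rho)\le\mathcal S(A^r).$$
Hence (8) holds with $\kappa=a/2$.

(ii) Label both domains positively. The constant vote has zero risk, so the learner predicts $1$ almost surely on the target. Now relabel the target negatively on a closed set $A\subseteq\mathbf X$. The learner's input is unchanged, so its risk is $\mathcal T_{\mathbf X}(A)$. The vote $\min\{1,\operatorname{dist}(\cdot,A)/r\}$ has target risk at most $\mathcal T_{\mathbf X}(A^r\setminus A)$ and source risk at most $\mathcal S_{\mathbf X}(A^r)$. Hence (8) holds for the marginals with $\kappa=a$. □

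In case (i), inequality (7) recovers the assumed bound with coefficients $a+\frac32$ and $4^sb$. In case (ii), inequality (12) recovers the learner's guarantee with coefficients $7+8a$ and $8b$. Both recoveries are for $1/(2r)$-Lipschitz votes.

**The Sample Sizes.** Fix $K\ge2$, $\kappa\ge1$, $\beta\ge2$ and $\alpha\in[0,1]$. Call $(\mathcal S,\mathcal T)$ *admissible* if $\beta_q^{r,\kappa}(\mathcal T\|\mathcal S)\le\beta$ and some $\rho^*\in\mathcal P$ has Gibbs risk at most $\alpha$ on both domains. Put
$$\mathcal E=\min\Big\{1,\ \kappa\Big(\alpha+\frac K{m_t}\Big)+\beta\Big(\alpha+\frac K{m_s}\Big)^{s}\Big\}.$$

**Theorem 8.** *For every voter set, prior and admissible pair, $\mathbf E\,\mathbf R_{\mathcal T}(G_{\hat\rho})\le24\,\mathcal E$.*

*Conversely, consider linear voters with the standard Gaussian prior. There are a set of unit-norm inputs and a radius $r$ such that every learner has expected target risk at least $\mathcal E/768$ on some admissible pair. Every learner that ignores the target sample has expected risk at least $\frac14$ on some admissible pair, even for $\alpha=0$ and any $m_s$.*

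*Proof. Upper bound.* Comparing $\hat\rho$ with $\rho^*$ gives
$$\mathbf E\big[\widehat{\mathbf d}(\hat\rho)+\widehat{\mathbf e}(\hat\rho)\big]\le3\alpha+1/\max(m_s,m_t).$$
By (13) with $\lambda=1$, the variable $m_t[(1-e^{-1})\mathbf d_{\mathcal T}(\hat\rho)-\widehat{\mathbf d}(\hat\rho)]-2K$ exceeds $t\ge0$ with probability at most $e^{-t}$. Its mean is thus at most 1, which gives $\mathbf E\,\mathbf d_{\mathcal T}(\hat\rho)\le6(\alpha+K/m_t)$. Likewise, $\mathbf E\,\mathbf e_{\mathcal S}(\hat\rho)\le6(\alpha+K/m_s)$. Conclude by (7) and Jensen's inequality.

*Construction.* Let $n=\lfloor K/\ln4\rfloor\ge K/4$. Let $\mathbf X\subset\mathbb R^{2n}$ consist of $n$ regular octagons inscribed in the unit circles of orthogonal planes, and let $r$ be their side length. Octagon $j$ has vertices $u^j_i$, with $i$ taken modulo 8. Distinct inputs are within distance $r$ only if they are adjacent vertices.

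For $\sigma\in\{\pm1\}^n$, let $\rho_\sigma$ be the prior conditioned on $\mathbf w\cdot u_0^j>0$ and $\mathbf w\cdot u^j_{2\sigma_j}>0$ for all $j$. Its KL divergence is $n\ln4\le K$. Along $u^j_0,u^j_{\sigma_j},\dots,u^j_{7\sigma_j}$, its vote takes the values $1,1,1,\frac12,0,0,0,\frac12$. Hence $\rho_\sigma\in\mathcal P$.

To generate an example, draw $j$ and $y$ uniformly, draw an index $i$, and output $(y\,u_i^j,\ y)$. We specify a domain by the law of $i$ given $j$. For $k\in\{1,2\}$, the law $\nu_k$ has a *noisy* version $\frac12(\delta_k+\delta_{-k})$ and a *rare* version $\delta_{k\sigma_j}$.

*Target terms.* Use the index laws
$$\mathcal S:\ \delta_0,\qquad\mathcal T:\ (1-\tau-\epsilon)\delta_0+\tau\nu_1+\epsilon\,\delta_{2\sigma_j},\qquad\epsilon=\kappa\tau/2 .$$
Take $\tau=\min\{\alpha,\frac1{2\kappa}\}$ in the noisy version and $\tau=\min\{\frac n{2m_t},\frac1{2\kappa}\}$ in the rare one. Walk every target example to index $0$. The only intermediate visits occur at index $\sigma_j$. They have mass $\epsilon$, and the target mass there is at least $\tau/2$. By (3), the divergence is 1.

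*Source terms.* Use the index laws
$$\mathcal S:\ (1-\tau)\delta_0+\tau\nu_2,\qquad\mathcal T:\ (1-\epsilon)\delta_0+\epsilon\,\delta_{2\sigma_j},\qquad\epsilon=\min\{1,\beta\tau^s/6\}.$$
Take $\tau=\min\{\alpha,\frac14\}$ in the noisy version (omitted if $\alpha=0$) and $\tau=\min\{\frac n{2m_s},\frac14\}$ in the rare one. For every $A$,
$$\mathcal T(A)\le\tfrac43\,\mathcal S(A)+\epsilon\min\{1,2\mathcal S(A)/\tau\}\le\big(\tfrac43+\tfrac\beta3\big)\mathcal S(A)^s\le\beta\,\mathcal S(A)^s .$$

In both constructions, the risks of $\rho_\sigma$ are at most $\alpha$ in the noisy version and zero in the rare one. All four families are therefore admissible.

*Indistinguishability.* Since $u^j_{-2}=-u^j_2$, flipping $\sigma_j$ reverses the target labels of the inputs $\pm u_2^j$ without changing their masses, which total $\epsilon/n$. In the noisy versions, the law of the data does not change at all. In the rare versions, it does not change on the event that no example is drawn from the $\nu_k$ component of octagon $j$. By a union bound, this event has probability at least $\frac12$.

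For any classifier, the errors on $\pm u_2^j$ under the two values of $\sigma_j$ sum to $\epsilon/n$. Averaging over uniform $\sigma$ and summing over $j$ shows that the expected risk is at least $\epsilon/4$.

The four families give $\epsilon\ge\frac1{48}\min\{1,t\}$ for $t$ equal to $\kappa\alpha$, $\kappa K/m_t$, $\beta\alpha^s$ and $\beta(K/m_s)^s$ respectively. One of these four minima is at least $\mathcal E/4$, which proves the bound $\mathcal E/768$.

Finally, take the rare target construction with $\tau=1/(1+\kappa)$ and $\epsilon=\kappa\tau$. Condition (3) still holds, and the source does not depend on $\sigma$. A learner without target data thus has average risk at least $\epsilon/2\ge\frac14$. □

Lower bounds of the type of the source term are known [19, 20]. The new content of Theorem 8 is the target term and the additive way in which the two combine. Under the new divergence, unlike that of Theorem 1, the unlabeled target sample is indispensable.
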